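# Tight bounds for the *K*-prize-collecting multicut problem in trees with noisy submodular penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $K$-prize-collecting multicut problem in trees with submodular penalties, edges are removed from a tree so as to disconnect pairs of total profit at least $K$. The objective is the cost of these edges plus a nondecreasing submodular penalty on the pairs left connected. Liu and Li asked for a constant approximation when the penalty is available only through a noisy oracle. Suppose that there are $m$ pairs, the penalty has total curvature at most $\kappa$, and the oracle is an arbitrary fixed function with relative error at most $\varepsilon\le 1/2$. We prove that the best factor achievable in randomized polynomial time is

$$\Theta\Big(\min\Big\{1+\varepsilon\sqrt{m/\log m},\ \ 1/\sqrt{1-\kappa}\Big\}\Big).$$

The lower bound is unconditional. For unrestricted curvature, a constant factor is therefore possible exactly when $\varepsilon=O(\sqrt{(\log m)/m})$. For every fixed $\eta>0$, if $\varepsilon$ is at most a sufficiently small multiple of this threshold, we obtain the factor $1/(1-e^{-1/2})+\eta\approx 2.542+\eta$. Our algorithms extend to prize-collecting covering problems whose linear relaxation has a suitable rounding procedure.

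**Keywords:** multicut in trees; submodular penalties; noisy oracle; approximation algorithm; query lower bound

## 1. Introduction

The multicut problem in trees asks for a cheapest set of edges whose removal disconnects each of $m$ given source–sink pairs. Liu and Li (2024) studied a common generalization of its partial and prize-collecting versions, the $K$-prize-collecting multicut problem in trees with submodular penalties ($K$-PCMTS).

An instance consists of a tree $T=(V,E)$ with edge costs $c_e$, a set $\mathscr P$ of $m$ pairs with profits $p_j$, a quota $K$, and a nondecreasing submodular function $\pi$ on $\mathscr P$. A set $M\subseteq E$ is feasible if the pairs it disconnects have total profit at least $K$. Its objective value is $c(M)+\pi(R_M)$, where $R_M$ is the set of pairs that remain connected.

Their algorithm repeatedly minimizes a submodular function, so it needs exact values of $\pi$. They closed by asking for a constant approximation under multiplicative or additive noise. We determine, up to constant factors, how much noise such an algorithm can tolerate and how the best factor grows beyond that point.

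### 1.1 Related works

Garg et al. (1997) gave a 2-approximation for multicut in trees. For the partial problem, the factor $8/3+\eta$ of Levin and Segev (2006), Golovin et al. (2006) and Könemann et al. (2011) was improved to $2+\eta$ by Mestre (2008). Here and below, $\eta>0$ is an accuracy parameter.

With an exact oracle, Liu and Li (2024) obtained $\frac83+\frac43\kappa+\eta$ for the $K$-PCMTS. Without a quota, threshold rounding (Bienstock et al. 1993) with Goemans' random threshold turns an LP-based $\alpha$-approximation into a $1/(1-e^{-1/\alpha})$-approximation for submodular penalties (Sharma et al. 2007; Li et al. 2015).

Noisy oracles have mostly been studied for submodular maximization (Horel and Singer 2016; Hassidim and Singer 2017). For minimization, Blais et al. (2018) and El Halabi and Jegelka (2020) allow an additive oracle error $\delta$. The latter lose $O(m\delta)$ in the objective. For convex functions, see Singer and Vondrák (2015), Belloni et al. (2015) and Risteski and Li (2016); the last paper uses smoothing to obtain a square-root dependence on the dimension. Such additive guarantees do not directly give an approximation factor here, since the oracle error can reach $\varepsilon\pi(\mathscr P)$ and $\pi(\mathscr P)$ can far exceed the optimum.

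### 1.2 Our results

Table 1 summarizes our results for the $K$-PCMTS (Theorem 10 and Corollary 11). The algorithms are randomized and run in polynomial time for fixed $\eta$. The oracle is a fixed function with a known error bound. The lower bounds apply to all algorithms making polynomially many queries.

**Table 1.** Results for the $K$-PCMTS; $\rho_0=1/(1-e^{-1/2})<2.542$, and $c_\eta>0$ depends only on $\eta$.

| Oracle error | Guarantee | Reference |
|---|---|---|
| None | factor $\frac83+\frac43\kappa+\eta$ | Liu and Li (2024) |
| Relative, $\varepsilon\le c_\eta\sqrt{(\ln m)/m}$ | factor $\rho_0+\eta$ | This paper |
| Relative, $\varepsilon\le\frac12$ | best factor $\Theta(\min\{1+\varepsilon\sqrt{m/\ln m},\,(1-\kappa)^{-1/2}\})$ | This paper |
| Additive, $\delta$ | value $(\rho_0+\eta)OPT+O_\eta(\delta\sqrt{m/\ln m})$; additive term of optimal order | This paper |

The upper bounds are special cases of Theorems 7 and 8, which hold for every prize-collecting problem with an $\alpha$-relaxation in the sense of Section 2. Examples include vertex cover, set cover and Steiner forest. Well below the threshold, noise costs almost nothing compared with exact-oracle threshold rounding.

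The main tool is Lemma 5. It divides the value of a submodular function among its elements so that no subset is overcharged by much, and it tolerates relative noise of order $\sqrt{(\log m)/m}$. Each price is read from the imbalance of a Gibbs distribution near two opposite faces of a cube. The few elements that land near these faces are handled recursively. For larger noise, we merge pairs into bundles until the ground set is small enough for the lemma.

Section 2 contains the definitions and known tools. Section 3 gives the algorithms, Section 4 proves the lower bound, and Section 5 concludes.

## 2. Preliminaries

Identify $\mathscr P$ with $\{1,\dots,m\}$, where $m\ge2$, and write $y(A)=\sum_{j\in A}y_j$. Vectors are extended by zeros when necessary. Penalty functions are nonnegative, nondecreasing and submodular, with $\pi(\emptyset)=0$.

The function $\pi$ has **total curvature at most $\kappa$** if $\pi(\mathscr P)-\pi(\mathscr P\setminus\{j\})\ge(1-\kappa)\pi(\{j\})$ for all $j$. This implies

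$$\pi(A)\ge(1-\kappa)\sum_{j\in A}\pi(\{j\}).\tag{1}$$

The value $\kappa=1$ imposes no restriction, and we then set $(1-\kappa)^{-1/2}=\infty$.

An **$\varepsilon$-oracle** is any fixed function $\tilde\pi$ with $|\tilde\pi(R)-\pi(R)|\le\varepsilon\pi(R)$ for all $R$. In particular, repeating a query does not help. We assume $0<\varepsilon\le1/2$, so

$$\tfrac12\pi(R)\le\tilde\pi(R)\le\tfrac32\pi(R).\tag{2}$$

Algorithms know $\varepsilon$ and $\kappa$ and must meet their guarantee with probability at least $2/3$. We count oracle calls, arithmetic operations and draws of uniform random numbers. The encoding length of an oracle answer counts toward the input size.

We use three standard facts about a nondecreasing submodular function $f$ on a set $N$ with $f(\emptyset)=0$. First, for $X\subseteq X'$ and any $A$,

$$f(X\cup(A\cap X'))-f(X)\le f(A\cap X')-f(A\cap X).\tag{3}$$

Second, the marginal values along any ordering form a **greedy vector** $y\ge0$, which satisfies $y(N)=f(N)$ and $y(A)\le f(A)$ for all $A$ (Edmonds 1970). Third, $x\mapsto\int_0^1f(\{j:x_j>r\})\,dr$ is convex on $[0,1]^N$ (Lovász 1983).

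**Lemma 1** (Applegate and Kannan 1991). *Let $G:[0,1]^d\to\mathbb R$ be $\Lambda$-Lipschitz in the maximum norm and within $\lambda$ of a convex function everywhere. One can sample within total variation distance $\zeta$ of the density proportional to $e^{-G}$, using a number of operations and evaluations of $G$ polynomial in $d,\Lambda,e^\lambda$ and $1/\zeta$.*

Their random walk returns a cell of a fine grid, and taking a uniform point of that cell gives the form above. Belloni et al. (2015) used sampling of this kind for noisy convex optimization.

**Lemma 2.** *Start with a polytope in $[0,1]^d$. In each round, take its point of minimum Euclidean norm and intersect the polytope with a closed halfspace at distance at least $h$ from that point. The polytope is empty after at most $d/h^2+1$ rounds.*

*Proof.* Consecutive points $v,v'$ satisfy $\langle v,v'-v\rangle\ge0$ and $\|v'-v\|\ge h$. Thus $\|v'\|^2\ge\|v\|^2+h^2$, while every squared norm is at most $d$. □

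A **prize-collecting problem** has a set $\mathscr P$ of demands and a family of feasible solutions. A solution $M$ has a cost $c(M)\ge0$, a set $R_M$ of unserved demands, and objective value $c(M)+\pi(R_M)$. Fix an optimal solution $M^*$ of value $OPT$. Let $R^*=R_{M^*}$, and let $u^*$ be the indicator vector of $\mathscr P\setminus R^*$.

For $\alpha\ge1$, an **$\alpha$-relaxation** is a polynomial-time computable list of rational polytopes $Q\subseteq\mathbb R_{\ge0}\times[0,1]^{\mathscr P}$, with polynomial-time separation oracles, such that:

- **(R1)** Some polytope in the list contains $(c(M^*),u^*)$.
- **(R2)** From any point $(\gamma,u)$ of a listed polytope and any $t\in(0,1]$, one can compute in polynomial time a feasible $M$ with $c(M)\le\alpha\gamma/t$ and $R_M\subseteq\{j:u_j<t\}$.

Suppose that a covering LP can be rounded within a factor $\alpha$ for every subset of the demands. Putting $u_j$ on the right-hand side of the constraints of demand $j$ gives an $\alpha$-relaxation, because dividing a fractional solution by $t$ serves all demands with $u_j\ge t$. This gives $\alpha=2$ for vertex cover and Steiner forest, and $\alpha=1+\ln m$ for set cover.

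For the quota we use the following result of Mestre (2008, Theorem 4.1 and its constructive proof). Given a partial cover instance with a totally balanced incidence matrix and an integer $r\ge1$, one can find in polynomial time a solution of cost at most $(1+3^{1-r})LP+r\,c_{\max}$. Here $LP$ is the value of the natural relaxation and $c_{\max}$ is the largest cost of a set. The next lemma restates his application to trees in our terms.

**Lemma 3.** *For every fixed $\eta>0$, the $K$-PCMTS has a $2(1+\eta)$-relaxation.*

*Proof.* Choose $r$ with $3^{1-r}\le\eta$ and put $g=\lceil r/\eta\rceil$. Let $P_j$ be the path of pair $j$. For each $M_0\subseteq E$ with $|M_0|\le g$, let $E_0=\{e\notin M_0:c_e\le c(M_0)/g\}$. List the polytope of all points $(\sum_ec_ex_e,\,u)$ with $x\in[0,1]^E$, $u\in[0,1]^{\mathscr P}$ and

$$x=1\text{ on }M_0,\qquad x=0\text{ outside }M_0\cup E_0,\qquad u_j\le x(P_j)\ \ \forall j,\qquad\sum_jp_ju_j\ge K.$$

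Taking $M_0$ to be the $g$ most expensive edges of $M^*$, or all of them if there are fewer, proves (R1).

For (R2), buy $M_0$, discard the pairs it disconnects, and reduce the quota accordingly, but not below zero. Root the tree and split each remaining $P_j$ at its highest vertex. Keep the half with larger $x$-value. The incidence matrix of these descending paths is totally balanced, and $2x/t$ restricted to $E_0$ covers pair $j$ to extent at least $\min\{1,u_j/t\}$.

For each remaining $j$ with $u_j\ge t$, add $p(\mathscr P)+1$ to both its profit and the quota. The fractional solution remains feasible. Every integral solution must now disconnect all these pairs and meet the original quota. Mestre's theorem gives total cost at most

$$c(M_0)+(1+\eta)\frac{2(\gamma-c(M_0))}t+\frac rg\,c(M_0)\le\frac{2(1+\eta)\gamma}t.\qquad\square$$

## 3. The *K*-PCMTS under Noise

Fix an integer $\lambda$ with $1\le\lambda\le m$, and put

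$$\nu=\varepsilon\sqrt{m/\lambda}.$$

Our running times are polynomial in the input size and $e^\lambda$. The choice $\lambda=\lceil\ln m\rceil$ therefore gives polynomial time.

### 3.1 Computing prices from a noisy oracle

Let $f$ be a nondecreasing submodular function on a set $N$ of $n$ elements, with $f(\emptyset)=0$ and $f(N)\le1$. Suppose that we can evaluate $\tilde f$, where $|\tilde f-f|\le\sigma$ and $0<\sigma\le1$. We seek a vector that approximately has the properties of a greedy vector.

Put

$$a=2^{-11},\qquad\psi(r)=\min\{1,\ r/a,\ (1-r)/a\},\qquad I=\lceil\ln(n/\sigma)\rceil.$$

For $L\subseteq U\subseteq N$ and $x\in[0,1]^{U\setminus L}$, define

$$S_r(x)=L\cup\{j:x_j>r\},\qquad F(x)=\int_0^1f(S_r(x))\,dr,\qquad\tilde F(x)=\int_0^1\tilde f(S_r(x))\,dr.$$

Then $F$ is convex and $|\tilde F-F|\le\sigma$. Evaluating $\tilde F$ takes at most $n+1$ queries. For $A\subseteq N$, write

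$$\Delta_A(L,U)=f(A\cap U)-f(A\cap L)\ge0.$$

**Algorithm 1:** $\mathrm{Split}(L,U,i)$

1. Set $D=U\setminus L$ and $d=|D|$.
2. If $d\le\lambda$, return any $Y\in[0,1]^D$ satisfying $Y(X)\le\tilde f(L\cup X)-\tilde f(L)+2\sigma$ for all $X\subseteq D$, and $Y(D)\ge\tilde f(U)-\tilde f(L)-2\sigma$.
3. If $i=I$, return $0$.
4. Set $\tau=1/(a\sqrt{d\lambda})$. Draw $x\in[0,1]^D$ with density proportional to $e^{-\tilde F(x)/\tau}$.
5. Set $Y_j=\tau\psi'(x_j)$ for $j\in D$.
6. Draw $\theta$ uniformly from $(0,a)$. Set $L'=S_{1-\theta}(x)$ and $U'=S_\theta(x)$.
7. Return $Y+\mathrm{Split}(L,L',i+1)+\mathrm{Split}(U',U,i+1)$.

The linear program in line 2 is feasible, since any greedy vector of $X\mapsto f(L\cup X)-f(L)$ satisfies it. In line 6 we have $L\subseteq L'\subseteq U'\subseteq U$.

**Lemma 4.** *Consider a call that reaches line 4 and samples exactly. Let $Y$ be the vector of line 5. There is an absolute constant $C$ such that, with $e_d=C\sqrt\sigma\,(d/\lambda)^{1/4}$:*

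1. *$\mathbb E\,Y(A)\le\mathbb E\,\Delta_A(L',U')+e_d$ for every $A\subseteq N$;*
2. *$\mathbb E\,Y(N)\ge\mathbb E\,\Delta_N(L',U')-e_d$;*
3. *$\mathbb E\big(|L'\setminus L|+|U\setminus U'|\big)\le d/256$.*

*Proof.* For $|s|\le a/2$, the map $r\mapsto r+s\psi(r)$ is an increasing bijection of $[0,1]$ with derivative in $[1/2,3/2]$. Let $\Phi_{A,s}$ apply this map to the coordinates in $A\cap D$ and fix the others. A change of variables in the normalizing integral of the density gives

$$\mathbb E\exp\Big(\sum_{j\in A\cap D}\ln(1+s\psi'(x_j))-\frac{\tilde F(\Phi_{A,s}x)-\tilde F(x)}\tau\Big)=1.$$

By Jensen's inequality, the exponent has nonpositive expectation. We have $\ln(1+w)\ge w-w^2$ for $|w|\le1/2$, and $|\psi'|\le1/a$. Hence

$$s\,\mathbb E\,Y(A)\le\mathbb E\big[F(\Phi_{A,s}x)-F(x)\big]+2\sigma+\frac{\tau ds^2}{a^2}.\tag{4}$$

Let $x'=\Phi_{N,s}x$. Since $S_{r+s\psi(r)}(x')=S_r(x)$, substitution gives

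$$\int_0^1\big[f(A\cap S_r(x'))-f(A\cap S_r(x))\big]dr=s\int_0^1\psi'(r)f(A\cap S_r(x))\,dr=s\,\mathbb E_\theta\,\Delta_A(L',U').\tag{5}$$

If $s>0$, then $S_r(x)\subseteq S_r(x')$ and $S_r(\Phi_{A,s}x)=S_r(x)\cup(A\cap S_r(x'))$. By (3), the difference $F(\Phi_{A,s}x)-F(x)$ is at most the quantity in (5). If $A=N$, the two are equal for either sign of $s$.

Put $t=\frac a2\sqrt\sigma\,(\lambda/d)^{1/4}\le a/2$. Apply (4) with $s=t$ for item 1, and with $s=-t$ and $A=N$ for item 2. In both cases the error is

$$\frac{2\sigma}t+\frac{\tau dt}{a^2}=\Big(\frac4a+\frac1{2a^2}\Big)\sqrt\sigma\,(d/\lambda)^{1/4}.$$

For item 3, let $J$ count the coordinates of $x$ outside $[a,1-a]$. Then $|L'\setminus L|+|U\setminus U'|\le J$. The values of $\tilde F$ lie in an interval of length 3, so the density of $x$ is at most $e^{3/\tau}\le e^{3ad}$. Comparing with the uniform distribution yields

$$e^{\mathbb EJ}\le\mathbb Ee^J\le e^{3ad}\big(1+2a(e-1)\big)^d\le e^{7ad}.$$

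Finally, $7a<1/256$. □

**Lemma 5.** *Let $f$ be nondecreasing and submodular on an $n$-element set $N$, with $f(\emptyset)=0$ and $f(N)\le W$. Suppose that $|\tilde f-f|\le\sigma W$, where $W$ and $\sigma\in(0,1]$ are known. In time polynomial in $n,e^\lambda,1/\sigma$ and $\log(1/\zeta)$, one can compute $y\ge0$ such that, with probability at least $1-\zeta$,*

$$y(A)\le f(A)+\omega W\quad\forall A\subseteq N,\qquad y(N)\ge f(N)-\omega W.$$

*Here $\omega=C_1\sqrt\sigma\,(1+n/\lambda)^{1/4}$ for an absolute constant $C_1\ge1$.*

*Proof.* If $W=0$ or $\sigma\sqrt{n/\lambda}>1$, then $y=0$ works. Otherwise scale so that $W=1$, and let $Y^{\rm out}=\mathrm{Split}(\emptyset,N,0)$. Assume for now that sampling is exact.

Assign an interval of sets to every call. A *sampling call*, one that reaches line 4, receives $(L',U')$. Every other call receives $(L,U)$. Placed end to end, these intervals form a chain from $\emptyset$ to $N$. Their $\Delta_A$-values therefore sum to $f(A)$ for every $A$. We compare the contribution of each call with the value of its interval.

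*Calls ending in line 2.* By (3), such a call satisfies $Y(A)\le\Delta_A(L,U)+4\sigma$ and $Y(N)\ge\Delta_N(L,U)-4\sigma$. Unless it is the root, charge the error $4\sigma$ to its parent. A parent of size $d>\lambda$ is charged at most $8\sigma\le8\sqrt\sigma\,(d/\lambda)^{1/4}$.

*Sampling calls.* Apply Lemma 4 conditionally on the arguments of each call. Regard an absent call as having size zero. By item 3, each of the $2^i$ positions at depth $i$ has expected size at most $256^{-i}n$. By concavity, the expected total error, including the charges, is at most

$$(C+8)\sqrt\sigma\sum_{i\ge0}2^i\big(256^{-i}n/\lambda\big)^{1/4}=2(C+8)\sqrt\sigma\,(n/\lambda)^{1/4}.$$

*Calls ending in line 3.* The expected total size at depth $I$ is at most $256^{-I}n\le\sigma$, so such calls exist with probability at most $\sigma$. They contribute zero. Their $\Delta_A$-values are nonnegative and sum to at most 1.

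Thus $\mathbb EY^{\rm out}$ satisfies both required inequalities with error $O(\sqrt\sigma\,(1+n/\lambda)^{1/4})$.

It remains to compute this expectation. The sets $D$ at a given depth are disjoint, so a run makes at most $nI$ sampling calls. In each of them, $\tilde F/\tau$ is $(3d/\tau)$-Lipschitz. It differs from the convex function $F/\tau$ by at most

$$\sigma/\tau=a\lambda\cdot\sigma\sqrt{d/\lambda}\le\lambda.$$

Hence Lemma 1 applies. Line 2 takes time polynomial in $2^\lambda$.

Every coordinate of $Y^{\rm out}$ has absolute value at most $1+I/a^2$. An inverse-polynomial sampling accuracy therefore changes its mean by at most $\sigma/n$. By Hoeffding's inequality, averaging polynomially many independent runs estimates all coordinates within a further $\sigma/n$, with probability at least $1-\zeta$. Round the estimates to rationals with the same accuracy.

Finally, replace negative coordinates by zero. This preserves the lower bound. It also preserves the upper bounds: apply the old bound to the positive coordinates in $A$ and use monotonicity. □

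### 3.2 Approximation algorithm for arbitrary noise

Both of our algorithms follow the round-or-cut pattern (Carr et al. 2000). They run on every polytope $Q$ of the relaxation and every guess $Z$ of the optimum. The guesses are the powers of $1+\eta$ in $[2^{-\ell},2^\ell]$, for a sufficiently large polynomial $\ell$ in the input size. In this subsection $\eta=1$. Each run starts from

$$Q_Z=\{(\gamma/Z,u):(\gamma,u)\in Q,\ \gamma\le Z\}\subseteq[0,1]^{m+1}.$$

Minimum-norm points are computed by the ellipsoid method (Grötschel et al. 1988). A run is abandoned if its polytope becomes empty or it exceeds the round bound derived below from Lemma 2.

Among all solutions found, we return one minimizing $c(M)+\tilde\pi(R_M)$. This loses a factor of at most $(1+\varepsilon)/(1-\varepsilon)$. It suffices to analyze the run in which $Q$ satisfies (R1) and $OPT\le Z\le(1+\eta)OPT$. If $OPT=0$, use the smallest guess; the resulting bound is below every positive objective value. We choose $\zeta$ so that all uses of Lemma 5 in this run succeed with probability at least $2/3$.

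Put $\mu=\min\{\nu,(1-\kappa)^{-1/2}\}$.

**Lemma 6.** *Assume $\varepsilon\ge1/m$. Given $R\subseteq\mathscr P$, $Z>0$ and an integer $k\ge1$, let $\varphi=1/(C_2(1+\mu^2/k))$, where $C_2$ is a sufficiently large absolute constant. In time polynomial in the input size, $e^\lambda$ and $\log(1/\zeta)$, one can do one of the following:*

1. *certify that $\pi(R)\le18kZ$;*
2. *find a probability vector $w$ on $R$ such that, with probability at least $1-\zeta$, every $A$ with $\pi(A)\le Z$ satisfies $w(R\setminus A)\ge\varphi$.*

*Proof.* **Case 1: $\mu=\nu$.** Partition $R$ into at most $k$ parts of size at most $\lceil m/k\rceil$. If every part has oracle value at most $9Z$, then (2) and subadditivity give item 1. Otherwise we have found a part $R'$ with $\pi(R')>6Z$.

Fix a constant $\varepsilon_0>0$ with $C_1(2\varepsilon_0^2)^{1/4}\le1/24$, and let

$$d=\max\{\lambda,\ \lfloor(\varepsilon_0/\varepsilon)^2\lambda\rfloor\}.$$

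Partition $R'$ evenly into $\min\{d,|R'|\}$ nonempty *bundles*. Each has size at most

$$\Big\lceil\frac m{kd}\Big\rceil\le1+\frac{2\nu^2}{\varepsilon_0^2k}.\tag{6}$$

Let $N$ be the set of bundles. For $X\subseteq N$, let $f(X)$ and $\tilde f(X)$ be the values of $\pi$ and $\tilde\pi$ on the union of $X$. Then $f$ is nondecreasing and submodular, and $f(N)>6Z$. We compute a nonzero $y\ge0$ such that

$$y(X)\le y(N)/2\quad\text{whenever }f(X)\le Z.\tag{7}$$

If $\varepsilon\le\varepsilon_0$, use Lemma 5 with $\sigma=\varepsilon$ and $W=2\tilde f(N)\in[f(N),3f(N)]$. Since $\varepsilon^2(1+d/\lambda)\le2\varepsilon_0^2$, the error is at most $f(N)/8$. Thus $y(N)\ge7f(N)/8$, while $y(X)\le7f(N)/24$ whenever $f(X)\le Z$.

If $\varepsilon>\varepsilon_0$, there are at most $\lambda$ bundles. Maximize $y(N)$ subject to $y\ge0$ and $y(X)\le2\tilde f(X)$ for all $X$. A greedy vector of $f$ is feasible, so $y(N)>6Z$. By (2), $y(X)\le3Z$ whenever $f(X)\le Z$. This proves (7) in both situations.

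Normalize $y$ and spread the weight of each bundle evenly over its members, obtaining $w$. Suppose $\pi(A)\le Z$. By (7), the bundles contained in $A$ carry at most half of the weight. Every other bundle has a member outside $A$. Now (6) gives $w(R\setminus A)\ge\varphi$.

**Case 2: $\mu=(1-\kappa)^{-1/2}$.** If $\tilde\pi(R)\le9kZ$, item 1 holds. Otherwise $\pi(R)>6kZ$. Put $y_j=\tilde\pi(\{j\})$ for $j\in R$. If $\pi(A)\le Z$, then subadditivity, (1) and (2) give

$$y(R\setminus A)\ge\tfrac12(\pi(R)-Z)\ge\tfrac52kZ,\qquad y(R\cap A)\le\tfrac32\mu^2Z.$$

Hence $w=y/y(R)$ satisfies item 2. □

**Theorem 7.** *Given an $\varepsilon$-oracle for a penalty of curvature at most $\kappa$, every prize-collecting problem with an $\alpha$-relaxation has a randomized approximation algorithm with factor*

$$O\big(\alpha+\sqrt\alpha\,\min\{\nu,(1-\kappa)^{-1/2}\}\big).$$

*Its running time is polynomial in the input size and $e^\lambda$.*

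*Proof.* If $\varepsilon<1/m$, raise it to $1/m$. Then $\nu\le1$, so the claimed bound changes by at most a constant factor. Let $k=\lceil\mu\sqrt\alpha\rceil$, and take $\varphi$ from Lemma 6.

In each round, take the minimum-norm point $(\gamma/Z,u)$ of the current polytope and apply Lemma 6 to $R=\{j:u_j<\varphi/2\}$.

If the lemma returns $w$, add the constraint $\langle w,u'\rangle\ge\varphi$ on the variable $u'$. The optimal point satisfies it, because $\langle w,u^*\rangle=w(R\setminus R^*)$ and $\pi(R^*)\le Z$. The current point has $\langle w,u\rangle<\varphi/2$. Since $\|w\|_2\le1$, its distance from the halfspace is at least $\varphi/2$.

The polytope never becomes empty, so Lemma 2 shows that item 1 occurs within $O(m/\varphi^2)=O(m^3)$ rounds. At that point, apply (R2) with $t=\varphi/2$. The resulting solution has objective value at most

$$\frac{2\alpha Z}\varphi+18kZ=O\Big(\alpha+\frac{\alpha\mu^2}k+k\Big)Z=O(\alpha+\mu\sqrt\alpha)\,Z.\qquad\square$$

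### 3.3 Approximation algorithm below the threshold

**Theorem 8.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\eta<1$ and suppose that $\nu\le c_0\eta^4$. Given an $\varepsilon$-oracle, every prize-collecting problem with an $\alpha$-relaxation has a randomized approximation algorithm with factor*

$$\frac{1+\eta}{1-e^{-1/\alpha}}.$$

*Its running time is polynomial in the input size, $e^\lambda$ and $1/\eta$.*

*Proof.* It suffices to obtain $1+O(\eta)$ in the numerator. Raise $\varepsilon$ so that $\nu=c_0\eta^4$, and note that $\varepsilon\le\nu$. Put $k=\lceil6/\eta\rceil$.

For the current minimum-norm point $(\gamma/Z,u)$, define

$$R_i=\{j:u_j<1-i/k\}\quad(1\le i\le k),\qquad\Pi=\frac1k\sum_{i=1}^k\pi(R_i),\qquad B=\gamma+\Pi.$$

Thus $R_1\supseteq\dots\supseteq R_k=\emptyset$. Let $\tilde B$ be the value obtained by using $\tilde\pi$ in place of $\pi$, so that $|\tilde B-B|\le\varepsilon B$.

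**Case 1: $\tilde B>(1+\eta)(1+\varepsilon)Z$.** Then $B>(1+\eta)Z$, so $B-Z\ge\eta B/2$. We construct a cut.

For each $i<k$, apply Lemma 5 on $R_i\setminus R_{i+1}$ to the function $X\mapsto\pi(R_{i+1}\cup X)-\pi(R_{i+1})$, with $W=2\tilde\pi(R_i)$ and $\sigma=2\varepsilon$. The error is $O(\sqrt\nu)\,\pi(R_i)$. For small enough $c_0$, these errors sum to at most $O(\sqrt\nu)\,k\Pi\le\eta B/8$.

Join the resulting vectors into $y\ge0$, which is zero outside $R_1$. By (3) and telescoping,

$$y(A)\le\pi(A\cap R_1)+\eta B/8\qquad\forall A\subseteq\mathscr P.\tag{8}$$

Since $1-u_j\ge i/k$ on $R_i$, we also have

$$\sum_jy_j(1-u_j)\ge\sum_{i<k}\frac ik\big(\pi(R_i)-\pi(R_{i+1})\big)-\frac{\eta B}8=\Pi-\frac{\eta B}8.\tag{9}$$

Let $h(\gamma',u')=\gamma'+\sum_jy_j(1-u'_j)$. Inequalities (8) and (9) imply

$$h(\gamma,u)-h(c(M^*),u^*)\ge B-Z-\frac{\eta B}4\ge\frac{\eta B}4\ge\frac{\eta\tilde B}6.$$

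The constraint $h(\gamma',u')\le h(\gamma,u)-\eta\tilde B/6$ therefore retains the optimal point, and we add it.

In the coordinates of $Q_Z$, its normal vector has length at most $Z+y(\mathscr P)$. This is at most $2kB$, by (8) and $\pi(R_1)\le kB$. Since $\tilde B\ge B/2$, the current point is at distance at least $\eta/(24k)$ from the halfspace. By Lemma 2, this case occurs $O(m/\eta^4)$ times.

**Case 2: $\tilde B\le(1+\eta)(1+\varepsilon)Z$.** Then $B\le(1+O(\eta))Z$. For each $i<k$, compute $M_i$ by (R2) with $t=1-i/k$, and stop. We have $R_{M_i}\subseteq R_i$.

The usual random-threshold calculation finishes the proof. Let $\theta_0=1-e^{-1/\alpha}$, draw $\theta$ uniformly from $(0,\theta_0)$, and set $i=\lceil k\theta\rceil$. Since $1-\theta\ge1/e$, we have $1-i/k\ge(1-\theta)(1-e/k)>0$. Therefore

$$\mathbb E\big[c(M_i)+\pi(R_{M_i})\big]\le\frac{\alpha\gamma}{(1-e/k)\,\theta_0}\int_0^{\theta_0}\frac{d\theta}{1-\theta}+\frac\Pi{\theta_0}\le\frac B{(1-e/k)\,\theta_0}.$$

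Some $M_i$ thus has value at most $(1+O(\eta))Z/\theta_0$. The guess of $Z$ and the final selection lose another factor $1+O(\eta)$. □

## 4. A Matching Lower Bound

We use the hidden-set method of Goemans et al. (2009) and Svitkina and Fleischer (2011). Mixing in a linear function to control the curvature follows Iyer et al. (2013).

**Lemma 9.** *Let $q\ge1$, $0<\theta\le1$ and $b$ satisfy*

$$12\varepsilon^{-2}\ln(20(q+1))\le b\le\theta^2m,\qquad1-\kappa\le\theta^2.$$

*For every randomized algorithm making at most $q$ queries, there are an instance on a star with $K=0$ and an $\varepsilon$-oracle with the following properties. The penalty has curvature at most $\kappa$ and values at most $m$. The optimum is at most $12\theta^2m$. With probability at least $4/5$, the algorithm returns a solution of value at least $3\theta m/4$.*

*Proof.* Take a star with $m$ edges, each of cost $\theta$. Pair $j$ consists of the center and leaf $j$, and has unit profit. Choose $H\subseteq\mathscr P$ by including each pair independently with probability $\theta$. Define

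$$\pi_H(S)=(1-\kappa)|S|+\kappa\min\{|S|,\ b+|S\cap H|\},$$

$$\pi_0(S)=(1-\kappa)|S|+\kappa\min\{|S|,\ b+\theta|S|\}.$$

The first minimum equals $|S\cap H|+\min\{|S\setminus H|,b\}$. Hence $\pi_H$ is nondecreasing and submodular. All its marginal values lie in $[1-\kappa,1]$, which gives the bounds on its curvature and values.

Call $S$ *typical* if $\big||S\cap H|-\theta|S|\big|\le\frac\varepsilon2(b+\theta|S|)$. By Bernstein's inequality, a fixed set fails to be typical with probability at most

$$2\exp\big(-\varepsilon^2(b+\theta|S|)/12\big)\le\frac1{10(q+1)}.$$

A typical set satisfies $|\pi_H(S)-\pi_0(S)|\le\frac\varepsilon2\pi_0(S)\le\varepsilon\pi_H(S)$. Answering $\pi_0$ on typical sets and $\pi_H$ on all others therefore defines an $\varepsilon$-oracle for $\pi_H$.

Fix the random choices of the algorithm and run it with the answers $\pi_0$. Its queries, and the set $R$ of pairs left connected by its output, do not depend on $H$. With probability at least $9/10$, all these sets are typical. In that event the algorithm behaves identically on the oracle for $\pi_H$. Since $\pi_0(R)\ge\theta|R|$, its objective value is at least

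$$\theta(m-|R|)+(1-\varepsilon/2)\,\theta|R|\ge3\theta m/4.$$

By Markov's inequality, $|H|\le10\theta m$ with probability at least $9/10$. Removing the edges of the pairs in $H$ then gives

$$OPT\le\theta|H|+(1-\kappa)m+b\le12\theta^2m.$$

Both events occur with probability at least $4/5$ over $H$ and the algorithm's choices. Averaging gives a fixed $H$ with the stated properties. □

**Theorem 10.** *Consider the $K$-PCMTS with $m$ pairs, a penalty of total curvature at most $\kappa$, and an $\varepsilon$-oracle, where $0<\varepsilon\le1/2$. Let*

$$\rho=\min\big\{1+\varepsilon\sqrt{m/\ln m},\ (1-\kappa)^{-1/2}\big\}.$$

1. *There is a randomized polynomial-time $O(\rho)$-approximation algorithm.*
2. *For every fixed $C\ge1$, each randomized algorithm making at most $m^C$ queries has approximation factor $\Omega_C(\rho)$, even on stars with $K=0$.*
3. *For every fixed $\eta>0$, there is $c_\eta>0$ such that the factor $1/(1-e^{-1/2})+\eta$ is achievable in randomized polynomial time whenever $\varepsilon\le c_\eta\sqrt{(\ln m)/m}$.*

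*Proof.* Items 1 and 3 follow from Lemma 3 and Theorems 7 and 8, with $\lambda=\lceil\ln m\rceil$.

For item 2, let $q=m^C$, $b=\lceil12\varepsilon^{-2}\ln(20(q+1))\rceil$ and

$$r=\big\lfloor\min\{\sqrt{m/b},\ (1-\kappa)^{-1/2}\}\big\rfloor.$$

If $r\ge1$, Lemma 9 with $\theta=1/r$ shows that the factor is at least $r/16$. Every approximation factor is at least 1, and $\max\{1,r/16\}=\Omega_C(\rho)$. □

**Corollary 11.** *Suppose instead that the oracle is a fixed function with $|\tilde\pi-\pi|\le\delta$ for a known $\delta>0$, and that the curvature is unrestricted. For every fixed $\eta>0$, one can find in randomized polynomial time a feasible solution of value at most*

$$\Big(\frac1{1-e^{-1/2}}+\eta\Big)OPT+O_\eta\big(\delta\sqrt{m/\ln m}\big).$$

*For no constant $C\ge1$ can polynomially many queries guarantee the value $C\cdot OPT+o(\delta\sqrt{m/\ln m})$.*

*Proof.* Let $\varepsilon=c_\eta\sqrt{(\ln m)/m}$. Add $\delta/\varepsilon$ to both $\pi$ and $\tilde\pi$ on every nonempty set, and answer zero on the empty set. The new penalty is nondecreasing and submodular, and the new oracle is an $\varepsilon$-oracle for it. No objective value decreases, and the optimum grows by at most $\delta/\varepsilon$. Item 3 of Theorem 10 gives the upper bound.

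For the lower bound, let $q$ be the polynomial query bound and let $m$ be large. Apply Lemma 9 with

$$\kappa=1,\qquad\theta=1/\lceil32C\rceil,\qquad b=\theta^2m,\qquad\varepsilon=\sqrt{12\ln(20(q+1))/b}.$$

The oracle has additive error at most $\delta=\varepsilon m=O(\sqrt{m\ln m})$. With probability at least $4/5$, the output exceeds $C\cdot OPT$ by at least

$$\tfrac34\theta m-12C\theta^2m\ge\tfrac38\theta m=\Omega\big(\delta\sqrt{m/\ln m}\big).\qquad\square$$

## 5. Final Remarks

We have answered the question of Liu and Li for bounded multiplicative and additive noise. For unrestricted curvature, a constant factor survives relative noise of order $\sqrt{(\log m)/m}$. Beyond that threshold, the best factor grows linearly with the noise. A curvature bound caps this growth at order $(1-\kappa)^{-1/2}$.

Our algorithms use sampling and the ellipsoid method, and their constants are large. It would be useful to reach the same threshold with a practical combinatorial algorithm. We have also not shown that the factor $\sqrt\alpha$ in Theorem 7 is necessary when $\alpha$ is unbounded, as it is for set cover.
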